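\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Null controllability with gain of order $1/(T-t)$]{Null controllability by linear feedback with gain of order $1/(T-t)$. Exact gain threshold for planar single-input linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which systems can be steered to the origin at time $T$ by a feedback $u=K(t)x/(T-t)$ with bounded $K$. If the input matrix is not onto and $K$ is constant, or has a limit at $T$, almost no initial state is steered to the origin. With a suitably oscillating $K$, however, every controllable linear system is steered there from all initial states, although the standard designs for $n$ integrators use gains of order $(T-t)^{-n}$. For a controllable single-input linear system with unit input vector and dimension $n\geq2$, the infimum of $\limsup_{t\to T}\|K(t)\|$ lies between $n^2/2$ and $4n^2$. For $n=2$ it equals $3+2\sqrt2$, and it equals $9$ if the control must also be bounded. Feedback of the same form works locally for $\dot x=f(x)+Bu+w(t)$ when $f\in C^2$ has a controllable linearization and $f(0)+w(t)$ is small and vanishes at $T$ to a sufficiently high, explicit order.
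\end{abstract}

\keywords{Null controllability, state feedback, prescribed-time control, singular gain, Perron effect.}
\subjclass[2020]{93B05, 93D15, 93D40, 34D08}

\maketitle

\section{Introduction}

The subject of this paper is the control system
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+Bu(t)+w(t),\quad t\in[0,T),\quad x(0)=x_0\in\mathbb R^n,
\end{equation}
under a state feedback of the form
\begin{equation}\label{law}
u=\frac{K(t)x}{T-t}.
\end{equation}
Here $f$ is of class $C^2$, $B$ is a constant $n\times m$ matrix and $w$ is a continuous disturbance. We put $A=(\partial f/\partial x)(0)$ and write $b$ for $B$ when $m=1$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $r^+=\max(r,0)$. The notation $X\lesssim Y$ means $X\leq MY$, where $M$ may depend on the system and on the controller but not on time, running indices or the solution. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

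\begin{defi}
A matrix function $K:[0,T)\to\mathbb R^{m\times n}$ is {\bf admissible} if it is continuous and bounded. Its {\bf gain constant} is $c(K)=\limsup_{t\to T}\|K(t)\|$.
\end{defi}

\begin{defi}
Let $|b|=1$ and $\alpha\geq0$. The {\bf gain threshold} $C_\alpha(A,b)$ is the infimum of $c(K)$ over all admissible $K$ such that every solution of $\dot x=Ax+bu$ under \eqref{law} satisfies $x(t)=o((T-t)^\alpha)$ as $t\to T$.
\end{defi}

Thus $C_0$ is the threshold for steering all initial states to the origin. It is not evident that it is finite.

Vrabel \cite{Vrabel} used \eqref{law}, with constant $K$, to prove local null controllability of \eqref{sys} for disturbances satisfying
\begin{equation}\label{dist}
|f(0)+w(t)|\leq M_d\left(1-t/T\right)^\eta .
\end{equation}
Besides controllability of $(A,B)$, that result needs a technical hypothesis which, as we show in Remark~\ref{rmkH2}, forces $\rank B=n$. This raises our question. Can a gain of order $1/(T-t)$ steer a system with fewer inputs than states to the origin, and if so, how large must $K$ be?

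The literature on prescribed-time control suggests a negative answer. On a chain of $n$ integrators, the linear time-varying designs known to us have gains of order $(T-t)^{-n}$ or higher; see \cite{Song}, \cite{Zhou}, \cite{ZhouShi} and \cite{ShakouriAssadian}. A typical law for $n=2$ is $u=-6x_1/(T-t)^2-4x_2/(T-t)$. Non-Lipschitz and delayed feedbacks can avoid singular gains, but they lie outside the class studied here.

The known necessary conditions are much weaker. Shakouri \cite{Shakouri} showed that the gain must be singular at $T$. The closest work is that of Abdel Aal, Chen, Viola and Chen \cite{AbdelAal}. They prove that the gain cannot be integrable, and that any nonintegrable gain profile suffices if the closed-loop vector field can be chosen freely. They point out that their optimal field cannot be assigned on the double integrator, and leave the corresponding problem for a given plant open \cite[Remark~3]{AbdelAal}.

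We close the gap between the exponents $1$ and $n$. The order $1/(T-t)$ suffices for every controllable linear system (Theorem~\ref{general}), and $o(1/(T-t))$ never suffices when $\rank B<n$ (Theorem~\ref{convergent}). For controllable single-input pairs we determine $C_\alpha$ up to an absolute factor in every dimension $n\ge2$, and exactly for $n=2$ (Theorem~\ref{main}).

The mechanism has classical relatives. In logarithmic time the drift $Ax$ is an exponentially small perturbation. That small perturbations can change the Lyapunov exponents of an irregular system goes back to Perron \cite{Perron}. Izobov and Il'in \cite{Izobov} constructed systems in which exponentially small perturbations create decaying solutions, and redirecting solutions by short pulses is the idea of Millionshchikov's rotation method \cite{Mill}. In those works the perturbation is free, whereas here it is prescribed and only the actuated equations can be changed. We also use a discrete analogue of the B-spline basis \cite{deBoor}. The recurrence in our lower bound resembles the one in the linear search problem \cite{Beck}.

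The next section contains the linear algebra needed for the construction.

\section{Technical result: Vandermonde-type estimates}

\begin{lem}\label{vander}
Let $d\geq1$ and let $s_k\in(0,1)$ satisfy $s_{k+1}/s_k\to0$. Suppose that, for large $k$, the $i$-th entry of $h_k\in\mathbb R^d$ is $\asymp s_k^{i-1}$, $1\leq i\leq d$. Then the following holds for all large indices.
\begin{itemize}
\item[(a)] Any $d$ consecutive vectors $h_k,\dots,h_{k+d-1}$ form a basis, and the coefficient of $h_l$ in the expansion of $z\in\mathbb R^d$ is $O(s_l^{1-d}|z|)$.
\item[(b)] There are unique numbers $N_j(l)$, zero unless $j-d\leq l\leq j$, such that $N_j(j)=1$ and $\sum_lN_j(l)h_l=0$. They satisfy
\begin{equation}\label{N}
|N_j(l)|\asymp\prod_{l<i<j}\frac{s_i}{s_l}\leq1,\qquad j-d\leq l\leq j .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
For large $k_1<\dots<k_d$ we have
\begin{equation}\label{det}
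|\det(h_{k_1},\dots,h_{k_d})|\asymp s_{k_1}^{d-1}s_{k_2}^{d-2}\cdots s_{k_d}^{0}.
\end{equation}
Indeed, one term of the Leibniz expansion has this size, and every other term is smaller by a factor $O(\sup_{k\geq k_1}s_{k+1}/s_k)$.

In the same way, each minor of order $d-1$ formed from the columns $h_i$, $k\leq i\leq k+d-1$, $i\neq l$, is at most a constant times the product of the corresponding $s_i$ with the exponents $d-2,\dots,0$. By Cramer's rule, the coefficient in (a) has modulus
\[
\lesssim\frac{|z|}{s_k\cdots s_{l-1}\,s_l^{\,d-1-(l-k)}}\leq s_l^{1-d}|z| .
\]
In (b), $|N_j(l)|$ is the modulus of a quotient of two determinants formed from $h_{j-d},\dots,h_j$. The numerator omits $h_l$ and the denominator omits $h_j$. Hence \eqref{det} gives \eqref{N}.
\end{proof}

\section{Auxiliary lemmas and the main result}

Rescaling time replaces $f,w$ by $Tf,Tw$ and does not change the values of $K$. In all proofs we therefore take $T=1$. We put
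\[
s=1-t=e^{-\tau},
\]
regard all functions as functions of $\tau\geq0$, and denote $d/d\tau$ by a prime.

In this section the system is $\dot x=Ax+bu$, where $(A,b)$ is controllable, $|b|=1$ and $d=n-1\geq1$. After an orthogonal change of variables, $x=(\xi,y)\in\mathbb R^d\times\mathbb R$ and
\[
\dot\xi=A_1\xi+b_1y,\qquad \dot y=b_2^\top x+u .
\]
The pair $(A_1,b_1)$ is controllable by the Hautus test. Let $S$ map the vectors $A_1^ib_1/i!$, $0\leq i<d$, to the standard basis. Put $z=Se^{sA_1}\xi$ and $g(s)=Se^{sA_1}b_1$. Then $|x|\asymp|z|+|y|$, and the closed loop becomes
\begin{equation}\label{normal}
z'=s\,g(s)\,y,\qquad y'=\kappa y+\ell z,\qquad g_i(s)=s^{i-1}+O(s^d).
\end{equation}
The scalar $\kappa(\tau)$ and the row $\ell(\tau)$ are defined by $\kappa y+\ell z=(K+sb_2^\top)x$. Choosing an admissible $K$ is the same as choosing bounded continuous $\kappa$ and $\ell$. We always have $\kappa=Kb+o(1)$, and if $\ell\to0$ then $\|K\|=|\kappa|+o(1)$.

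\subsection{Part I: Construction of the controller}

The coefficient $\kappa$ will alternate between $-C$ and $C$. At the end of each damping phase, a weak pulse writes a linear functional of $z$ into $y$. The following phase of positive feedback amplifies this signal until it acts on $z$. This amplification replaces the large gains of the standard designs.

Fix $a>0$, $\mu>a+1$, $\lambda>1$ and $\rho>d$, and put
\begin{equation}\label{GC}
G=\mu\sum_{j=0}^d\lambda^j+\sum_{j=1}^d(d-j)\lambda^j,\qquad C=G-1+\frac{2\rho\lambda}{\lambda-1}.
\end{equation}
Note that $C>\max(a,d)$. Let
\[
p_k=\lambda^k,\qquad q_k=(1-\rho/C)p_k,\qquad s_k=e^{-p_k}.
\]
Then $p_{k-1}<q_k<p_k$, and both gaps tend to infinity. Let $D_0$ be the piecewise linear function, constant to the left of $p_0$, with the nodes
\[
D_0(p_k)=(G-1)p_k\quad(k\geq0),\qquad D_0(q_k)=(G-1+\rho)p_k\quad(k\geq1).
\]
By \eqref{GC}, its slope is $C$ on $[p_{k-1},q_k]$ and $-C$ on $[q_k,p_k]$. Convolving $D_0$ with a smooth, compactly supported probability density, we get $D$ with $|D'|\leq C$ and $D-D_0=O(1)$. The function $W=e^{-D}$ satisfies
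\begin{equation}\label{W}
W(\tau)\asymp s_k^{G-1}e^{-C|\tau-p_k|},\qquad q_k-1\leq\tau\leq q_{k+1}.
\end{equation}

From now on $k\geq k_0$, where $k_0$ is sufficiently large. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Put $\chi_k(\tau)=\chi(\tau-q_k)$ and $\psi_k=\chi_k-\chi_{k+1}$, and define
\[
\gamma_k=\int sW\psi_k\,d\tau,\qquad h_k=\frac1{\gamma_k}\int s\,g(s)W\psi_k\,d\tau .
\]
Since $C>d$, \eqref{W} gives $\int s^iW\psi_k\,d\tau\asymp s_k^{G-1+i}$ for $1\leq i\leq d$. Hence $\gamma_k\asymp s_k^G$, and Lemma~\ref{vander} applies to the vectors $h_k$.

Let $F_kz$ be the coefficient of $h_k$ when $z$ is expanded in $h_k,\dots,h_{k+d-1}$. Let $P_kz$ be the coefficient of $h_{k-1}$ when $z$ is expanded in $h_{k-d},\dots,h_{k-1}$. Put
\[
L_k=-F_k/\gamma_k-P_k/\gamma_{k-1}.
\]
By Lemma~\ref{vander}(a), $|L_k|\lesssim s_k^{1-d-G}$. On $J_k=[q_k-1,q_k]$ we have $W\asymp s_k^{G-1+\rho}$, and therefore
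\begin{equation}\label{small}
W|L_k|\lesssim s_k^{\rho-d}\to0\qquad\text{on }J_k .
\end{equation}

We shall make the closed loop reproduce the discrete system
\begin{equation}\label{discrete}
\zeta_{k+1}=\zeta_k+\gamma_kc_kh_k,\qquad c_{k+1}=c_k+L_{k+1}\zeta_{k+1},
\end{equation}
where $(\zeta_k,c_k)\in\mathbb R^d\times\mathbb R$. Given a solution of \eqref{discrete}, define on $[q_{k-1},q_{k+1}-1]$
\begin{equation}\label{interp}
y=W(c_{k-1}\psi_{k-1}+c_k\psi_k),\qquad z=\zeta_k-c_{k-1}I_k^-+c_kI_k^+,
\end{equation}
where
\[
I_k^-(\tau)=\int_\tau^\infty sgW\psi_{k-1},\qquad I_k^+(\tau)=\int_0^\tau sgW\psi_k .
\]
The definitions agree on overlapping intervals by the first equation in \eqref{discrete}. With $\omega=c_k-c_{k-1}=L_k\zeta_k$, differentiation gives
\[
z'=sgy,\qquad y'=-D'y+\chi_k'W\omega .
\]

It remains to express $\omega$ through the current state on $J_k$, which contains the support of $\chi_k'$. There $c_{k-1}=y/W-\chi_k\omega$ and $c_k=y/W+(1-\chi_k)\omega$. Thus $z=\zeta_k+\phi_ky+W\tilde\phi_k\omega$, where
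\[
\phi_k=\frac{I_k^+-I_k^-}{W},\qquad\tilde\phi_k=\frac{\chi_kI_k^-+(1-\chi_k)I_k^+}{W}.
\]
For $\tau\in J_k$ both integrals extend only over $J_k$, so $\phi_k,\tilde\phi_k=O(s)$. Applying $L_k$, we obtain $(1+WL_k\tilde\phi_k)\omega=L_k(z-\phi_ky)$. We therefore define the controller by
\begin{equation}\label{controller}
\kappa y+\ell z=-D'y+\sum_{k>k_0}\chi_k'\,\frac{WL_k(z-\phi_ky)}{1+WL_k\tilde\phi_k},
\end{equation}
the $k$-th term being zero outside $J_k$. By \eqref{small} the denominators tend to $1$, the coefficients are smooth, $\kappa=-D'+o(1)$ and $\ell\to0$. Hence $K$ is admissible and $c(K)\leq C$.

The functions \eqref{interp} solve the closed loop \eqref{normal}, \eqref{controller}. At a time $\sigma\in[q_k,p_k]$ they reduce to
\begin{equation}\label{initial}
y=Wc_k,\qquad z=\zeta_k+c_kI_k^+ .
\end{equation}
These equations can be solved for $(\zeta_k,c_k)$. By uniqueness, every closed-loop solution has the form \eqref{interp} for $\tau\geq\sigma$.

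\subsection{Part II: Decay of the solutions}

We first solve \eqref{discrete}. For a real sequence $(\beta_j)_{j\geq k}$ and $l\geq k$, put
\begin{equation}\label{spline}
\begin{gathered}
\gamma_lc_l=\sum_{j=l}^{l+d}\beta_jN_j(l),\\
\zeta_l=\sum_{j=l}^{l+d-1}\beta_j\sum_{i<l}N_j(i)h_i=-\sum_{j=l}^{l+d-1}\beta_j\sum_{i\geq l}N_j(i)h_i .
\end{gathered}
\end{equation}
The first equation in \eqref{discrete} then holds identically, because $\sum_iN_j(i)h_i=0$. The two expressions for $\zeta_l$ are its expansions in the bases defining $P_l$ and $F_l$. Consequently
\begin{equation}\label{FP}
\gamma_lc_l+F_l\zeta_l=\beta_{l+d}N_{l+d}(l),\qquad\gamma_{l-1}c_{l-1}-P_l\zeta_l=\beta_{l-1},
\end{equation}
for $l\geq k$ and $l>k$, respectively. The second equation in \eqref{discrete} is thus equivalent to the scalar recurrence
\begin{equation}\label{rec}
\beta_{l+d}=\frac{\gamma_l}{\gamma_{l-1}N_{l+d}(l)}\,\beta_{l-1},\qquad l>k .
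\end{equation}
By \eqref{N}, the modulus of the multiplier is comparable to
\[
\Big(\frac{s_l}{s_{l-1}}\Big)^G\prod_{i=1}^{d-1}\frac{s_l}{s_{l+i}}=\Big(\frac{s_{l+d}}{s_{l-1}}\Big)^{\mu}.
\]
This equality is the identity $G(\lambda-1)-\sum_{i=1}^{d-1}(\lambda^{i+1}-\lambda)=\mu(\lambda^n-1)$, which follows from \eqref{GC}. Since $\mu>a+1$ and $k_0$ is large,
\begin{equation}\label{mono}
|\beta_{j+n}|\,s_{j+n}^{-a-1}\leq|\beta_j|\,s_j^{-a-1},\qquad j\geq k .
\end{equation}

Now consider a solution with $|x(\sigma)|=1$, and suppose first that $\sigma\in[q_k,p_k]$. We have $W(\sigma)\gtrsim s_k^{G-1+\rho}$, and $W\lesssim W(\sigma)$ on $[q_k-1,\sigma]$. So \eqref{initial} gives
\[
|\gamma_kc_k|\lesssim s_k^{1-\rho},\qquad|\zeta_k|\lesssim1 .
\]
We determine $\beta_k,\dots,\beta_{k+d}$ from \eqref{spline} with $l=k$. The numbers $\beta_k,\dots,\beta_{k+d-1}$ are related to the coordinates of $-\zeta_k$ in the basis $h_k,\dots,h_{k+d-1}$ by a triangular matrix with unit diagonal and bounded entries. By Lemma~\ref{vander}(a) they are $O(s_{k+d}^{1-d})$. The first identity in \eqref{FP} then determines $\beta_{k+d}$, and
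\[
|\beta_{k+d}|\lesssim s_k^{1-\rho}(s_k/s_{k+d})^{d-1}\leq s_{k+d}^{1-\rho}.
\]
The remaining $\beta_j$ are given by \eqref{rec}.

Put $R=s_{k+d}^{-a-\rho}$. We have shown that $|\beta_j|\lesssim Rs_j^{a+1}$ for $k\leq j\leq k+d$, and \eqref{mono} extends this to all $j\geq k$. By \eqref{spline}, $|\gamma_lc_l|+|\zeta_l|\lesssim Rs_l^{a+1}$ for $l\geq k$. Using \eqref{W} and $C>a$, we get
\[
|c_l|W\psi_l\lesssim Rs_l^ae^{-C|\tau-p_l|}\leq Re^{-a\tau},
\]
so $|y|\lesssim Re^{-a\tau}$. Moreover $z(p_l)\to0$ by \eqref{initial}, whence $z(\tau)=-\int_\tau^\infty sgy$. Therefore
\begin{equation}\label{decay}
|x(\tau)|\lesssim Re^{-a\tau},\qquad\tau\geq\sigma .
\end{equation}

Next let $\sigma\in[p_{k-1},q_k]$. Before $J_k$ we have $|y(\tau)|=|y(\sigma)|W(\tau)/W(\sigma)\lesssim1$, and hence $|z(\tau)|\lesssim1$. On the unit interval $J_k$ the coefficients are bounded. Thus $|x(\tau)|\lesssim1\leq Re^{-a\tau}$ on $[\sigma,q_k]$. Restarting at $q_k$ gives \eqref{decay} again.

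In both cases $\ln R=\lambda^n(a+\rho)p_{k-1}\leq\lambda^n(a+\rho)\sigma$. The compact interval $[0,q_{k_0}]$ affects only the constant. Parts I and II together prove the following statement.

\begin{lem}\label{upper}
Let $(A,b)$ be controllable, $|b|=1$ and $n\geq2$. Let $a>0$, $\mu>a+1$, $\lambda>1$ and $\rho>n-1$, and define $C$ by \eqref{GC}. Then there is a smooth admissible $K$ with $c(K)\leq C$ whose closed-loop transition matrix satisfies
\[
\|\Phi(\tau,\sigma)\|\lesssim\exp\left(-a\tau+\lambda^n(a+\rho)\sigma\right),\qquad\tau\geq\sigma\geq0 .
\]
\end{lem}

The second lemma bounds the gain constant from below, for every admissible $K$. We shall use the elementary formula
\begin{equation}\label{min}
\min_{\lambda>1}\Big(X\lambda+\frac{Y\lambda}{\lambda-1}\Big)=\big(\sqrt X+\sqrt Y\big)^2,\qquad X,Y>0 .
\end{equation}

\begin{lem}\label{lower}
Let $(A,b)$ be controllable, $|b|=1$, $d=n-1\geq1$ and $\alpha\geq0$. If $K$ is admissible and all closed-loop solutions are $o((T-t)^\alpha)$, then
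\[
c(K)\geq H+\big(\sqrt{d+\alpha}+\sqrt{2d}\big)^2,\qquad\text{where }H=\frac{d(d-1)}2+d\alpha .
\]
\end{lem}

\begin{proof}
Fix any $C>c(K)$ and $0<\theta<d$. Then $|\kappa|\leq C$ for large $\tau$. Put $D(\tau)=-\int_0^\tau\kappa$. Let $\Psi$ be the fundamental matrix of \eqref{normal} with $\Psi(0)=I$, and denote its rows by $Z_1,\dots,Z_d,Y$. All rows tend to zero, and
\begin{equation}\label{rows}
\det\Psi=e^{-D},\qquad Y=o(s^\alpha),\qquad Z_i=-\int_\tau^\infty sg_iY=o(s^{i+\alpha}).
\end{equation}

For large $\sigma$, consider the solution with $z(\sigma)=(0,\dots,0,1)^\top$ and $y(\sigma)=0$. Its value $v$ at $\tau=0$ is the $d$-th column of $\Psi(\sigma)^{-1}$. Cramer's rule, Hadamard's inequality and \eqref{rows} give
\[
|v|\leq e^{D(\sigma)}|Y(\sigma)|\prod_{i<d}|Z_i(\sigma)|\leq e^{D(\sigma)-H\sigma}.
\]
Let $\hat\sigma$ be the first time $\tau>\sigma$ at which $|y(\tau)|=e^{\theta\tau}$. Until then $|z_d'|\lesssim e^{-(d-\theta)\tau}$, so $z_d\geq1/2$. Since $z_d\to0$, the time $\hat\sigma$ is finite. By \eqref{rows},
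\[
\tfrac12\leq z_d(\hat\sigma)=Z_d(\hat\sigma)v\leq\tfrac12e^{-(d+\alpha)\hat\sigma}|v| .
\]
Combining the last two estimates, we obtain
\begin{equation}\label{first}
D(\sigma)\geq H\sigma+(d+\alpha)\hat\sigma .
\end{equation}

Along the same solution, $V=|y|+\tau|z|$ satisfies almost everywhere
\[
V'\leq(\kappa^++\tau e^{-\tau}|g|)|y|+(|\ell|+1)|z|\leq\big(\kappa^++O(1/\tau)\big)V .
\]
As $V(\sigma)=\sigma$ and $V(\hat\sigma)\geq e^{\theta\hat\sigma}$, it follows that
\begin{equation}\label{second}
\int_\sigma^{\hat\sigma}\kappa^+\,d\tau\geq\theta\hat\sigma-O(\ln\hat\sigma).
\end{equation}

Start from a large $\sigma_0$ and put $\sigma_{k+1}=\hat\sigma_k$. By \eqref{second}, $C(\sigma_{k+1}-\sigma_k)\geq\theta\sigma_{k+1}/2$, so $\sigma_k\to\infty$. The function $E(\tau)=C\tau-D(\tau)$ satisfies $E'=C+\kappa\geq2\kappa^+$ for large $\tau$. In particular $E(\sigma_k)\to\infty$. Put $r_k=E(\sigma_k)/\sigma_k$ and $\lambda_k=\sigma_{k+1}/\sigma_k>1$. Then \eqref{first} and \eqref{second} yield
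\[
r_k+(d+\alpha)\lambda_k\leq C-H,\qquad r_{k+1}\geq\frac{r_k}{\lambda_k}+2\theta-o(1).
\]
Since $r_k>0$ eventually, both sequences are bounded. Choose a subsequence along which $r_k\to r=\limsup r_k$ and $\lambda_k\to\lambda\geq1$. The second inequality gives $r\geq r/\lambda+2\theta$. Hence $\lambda>1$ and $r\geq2\theta\lambda/(\lambda-1)$. The first inequality and \eqref{min} now give
\[
C-H\geq(d+\alpha)\lambda+\frac{2\theta\lambda}{\lambda-1}\geq\big(\sqrt{d+\alpha}+\sqrt{2\theta}\big)^2 .
\]
Let $\theta\uparrow d$ and $C\downarrow c(K)$.
\end{proof}

\begin{rmk}
Inequality \eqref{second} also shows that $\limsup_{t\to T}K(t)b\geq n-1$. So every controller as in Lemma~\ref{lower} must apply positive feedback at times arbitrarily close to $T$.
\end{rmk}

The two lemmas give the main result.

\begin{thm}\label{main}
Let $(A,b)$ be controllable, $|b|=1$, $d=n-1\geq1$, $T>0$ and $\alpha\geq0$. Then
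\begin{align*}
C_\alpha(A,b)&\geq\frac{d(d-1)}2+d\alpha+\big(\sqrt{d+\alpha}+\sqrt{2d}\big)^2,\\
C_\alpha(A,b)&\leq\inf_{\lambda>1}\Big\{\sum_{j=1}^d(n-j)\lambda^j+\alpha\sum_{j=0}^d\lambda^j+\frac{2d\lambda}{\lambda-1}\Big\}.
\end{align*}
In particular $n^2/2+n\alpha\leq C_\alpha(A,b)\leq4n^2+3n\alpha$. For $n=2$ the two displayed bounds coincide:
\begin{equation}\label{exact}
C_\alpha(A,b)=\alpha+\big(\sqrt{1+\alpha}+\sqrt2\big)^2 .
\end{equation}
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{lower}. It is at least $d(d-1)/2+3d+n\alpha\geq n^2/2+n\alpha$. For the upper bound, apply Lemma~\ref{upper} with $a>\alpha$, and let $a\downarrow\alpha$, $\mu\downarrow\alpha+1$ and $\rho\downarrow d$ in \eqref{GC}. For $\lambda=1+1/n$ we have $\lambda^j<3$ when $j\leq d$, and $2d\lambda/(\lambda-1)<2n^2$. This gives the bound $4n^2+3n\alpha$. For $n=2$ the expression in braces is $\alpha+(1+\alpha)\lambda+2\lambda/(\lambda-1)$, and \eqref{min} gives \eqref{exact}.
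\end{proof}

\section{Explicit calculation for planar systems}

Let $n=2$, $|b|=1$, and let $(A,b)$ be controllable. By \eqref{exact}, the threshold for steering all states to the origin is
\[
C_0=3+2\sqrt2\approx5.83,
\]
whatever $A$ and $T$ are. If the control must also be bounded along each solution, the threshold is
\[
C_1=9 .
\]
Indeed, if $x\to0$ and $u$ is bounded, then $\dot x$ is bounded and $x=O(T-t)$. Hence $c(K)\geq C_\alpha$ for every $\alpha<1$, and so $c(K)\geq9$. Conversely, $x=o(T-t)$ implies $u\to0$.

\begin{ex}
Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with $T=1$. Here $z=x_1$, $y=x_2$, $g=h_k=1$ and $L_k=-1/\gamma_k-1/\gamma_{k-1}$. Choose $\lambda=2$, $\mu=2.2$ and $\rho=1.1$. Then $G=6.6$, $C=10$ and $q_k=0.89\cdot2^k$. The controller is $u=(\ell x_1+\kappa x_2)/(1-t)$, where, away from the switching times,
\[
\kappa=\begin{cases}-10,&2^{k-1}<\tau<0.89\cdot2^k,\\ \phantom{-}10,&0.89\cdot2^k<\tau<2^k,\end{cases}
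\qquad\tau=\ln\frac1{1-t}.
\]
The position coefficient $\ell$ vanishes outside the intervals $J_k$, and on $J_k$ it is $O(e^{-2^k/10})$ by \eqref{small}. Taking $a=1.1$, we obtain
\[
|x(t)|\lesssim(1-t)^{1.1}|x_0|,\qquad|u(t)|\lesssim(1-t)^{0.1}|x_0| .
\]
\end{ex}

\section{Generalization to several inputs and to nonlinear systems}

We return to \eqref{sys}. Let $\nu$ be the controllability index, that is, the least integer such that $\rank(B,AB,\dots,A^{\nu-1}B)=n$.

\begin{thm}\label{general}
Let $(A,B)$ be controllable and $T>0$.
\begin{itemize}
\item[(i)] For every $a>0$ there is a smooth admissible $K$ such that all solutions of $\dot x=Ax+Bu$ under \eqref{law} satisfy $|x(t)|\lesssim(T-t)^a|x_0|$.
\item[(ii)] Let $f\in C^2$ and $\eta>\max(\nu-1,2\nu-4)$. There are a smooth admissible $K$ and $\delta_0>0$ with the following property. If $|x_0|\leq\delta_0$ and \eqref{dist} holds with $M_d\leq\delta_0$, then the solution of \eqref{sys}, \eqref{law} exists on $[0,T)$, and $x(t)\to0$ and $u(t)\to0$ as $t\to T$.
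\end{itemize}
\end{thm}

\begin{proof}
By Brunovsk\'y's theorem \cite{Brunovsky}, there are matrices $F,Q$ and an invertible $U$ such that $(U(A+BF)U^{-1},UBQ)$ is a direct sum of single-input chains of integrators. Their lengths $n_i$ are at most $\nu$.

Fix $a,\varepsilon>0$. For a chain of length one use the constant gain $-a$. For a longer chain use Lemma~\ref{upper}, with $\lambda$ so close to $1$ and $\rho$ so close to $n_i-1$ that $\lambda^{n_i}(a+\rho)\leq a+\nu-1+\varepsilon$. Let $\bar K$ be the resulting block diagonal matrix and put $K=sF+Q\bar KU$. For some $M\geq1$, the transition matrix of $x'=(sA+BK)x$ satisfies
\begin{equation}\label{trans}
\|\Phi(\tau,\sigma)\|\leq Me^{-a\tau+(a+\nu-1+\varepsilon)\sigma},\qquad\tau\geq\sigma\geq0 .
\end{equation}
Taking $\sigma=0$ proves (i).

For (ii), the condition on $\eta$ allows us to choose $a>1$ and $\varepsilon>0$ such that
\[
\nu-2+2\varepsilon\leq a\leq\eta-\nu+2-2\varepsilon .
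\]
Choose $\Gamma>0$ with $|f(x)-f(0)-Ax|\leq\Gamma|x|^2$ for $|x|\leq1$, and put $\delta=\min(1,\varepsilon/(4M\Gamma))$. As long as $|x(\sigma)|\leq\delta e^{-a\sigma}$ on $[0,\tau]$, variation of constants and \eqref{trans} give
\begin{align*}
e^{a\tau}|x(\tau)|&\leq M|x_0|+M\int_0^\tau e^{(a+\nu-2+\varepsilon)\sigma}\left(\Gamma\delta^2e^{-2a\sigma}+M_de^{-\eta\sigma}\right)d\sigma\\
&\leq M|x_0|+M(\Gamma\delta^2+M_d)/\varepsilon .
\end{align*}
If $|x_0|\leq\delta/(4M)$ and $M_d\leq\varepsilon\delta/(4M)$, the right side is at most $3\delta/4$. By continuation, the solution exists and satisfies $|x(\tau)|\leq\delta e^{-a\tau}$ for all $\tau\geq0$. Since $a>1$, also $u=Kx/s\to0$.
\end{proof}

\section{Remark on constant and convergent gains}

The oscillation of $K$ cannot be avoided when $B$ is not onto. The next theorem covers constant $K$, and also all gains of size $o(1/(T-t))$.

\begin{thm}\label{convergent}
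Let $\rank B<n$, and let $K$ be admissible with a limit $K_0$ at $T$. For any $f\in C^2$ and any continuous $w$, the set of initial states whose solution of \eqref{sys}, \eqref{law} exists on $[0,T)$ and tends to $0$ has Lebesgue measure zero.
\end{thm}

\begin{proof}
Let $\Delta$ be the difference of two solutions that stay in the closed unit ball for $\tau\geq\sigma$. Then $\Delta'=(BK+s\bar A(\tau))\Delta$, where $\|\bar A\|\leq\max_{|x|\leq1}\|\partial f/\partial x\|$. The coefficient matrix tends to $L=BK_0$, uniformly over such pairs. We claim that there is a unit vector $v$ such that, for large $\sigma$, $\Delta$ cannot tend to zero if $\Delta(\sigma)$ is a nonzero multiple of $v$.

Suppose first that no eigenvalue of $L$ has positive real part, and take $v$ with $v^\top B=0$. Since $\|e^{L\tau}\|\lesssim e^{\tau/4}$, Gronwall's inequality gives $|\Delta(\tau)|\lesssim e^{(\tau-\sigma)/2}|\Delta(\sigma)|$ for large $\sigma$. As $(v^\top\Delta)'=sv^\top\bar A\Delta$, the total variation of $v^\top\Delta$ on $[\sigma,\infty)$ is $O(e^{-\sigma}|\Delta(\sigma)|)$. The claim follows in this case.

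Otherwise, choose $\varepsilon>0$ smaller than all positive real parts of eigenvalues of $L$. Solving Lyapunov equations on the stable and unstable subspaces of $L-\varepsilon I$, we obtain a symmetric $P$ and a unit vector $v$ with
\[
L^\top P+PL-2\varepsilon P>0,\qquad v^\top Pv>0 .
\]
For large $\sigma$ this gives $(\Delta^\top P\Delta)'\geq2\varepsilon\Delta^\top P\Delta$ on $[\sigma,\infty)$, and the claim follows again.

For a large integer $j$, consider the values at $\tau=j$ of the solutions that stay in the closed unit ball for $\tau\geq j$ and tend to zero. They form a Borel set which meets each line parallel to $v$ at most once. By Fubini's theorem it has measure zero. So does its preimage under the flow from $\tau=0$ to $\tau=j$, because this flow is a diffeomorphism between open sets. These countably many preimages cover the set in the theorem.
\end{proof}

\begin{rmk}\label{rmkH2}
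Hypothesis (H2) of \cite{Vrabel} requires a constant $K$ such that $A_{cl}=A+BK$ satisfies $\|e^{A_{cl}\tau}\|\leq k_1e^{-\tilde\lambda\tau}$ for $\tau\ge0$, where in particular $\tilde\lambda>k_1\|A\|$. Integration gives $\|A_{cl}^{-1}\|\leq k_1/\tilde\lambda$. A unit vector $v$ with $v^\top B=0$ would satisfy
\[
1=|v^\top A_{cl}A_{cl}^{-1}|=|v^\top AA_{cl}^{-1}|\leq k_1\|A\|/\tilde\lambda<1 .
\]
Thus (H2) implies $\rank B=n$, in agreement with Theorem~\ref{convergent}.
\end{rmk}

\section*{Conclusions}

A linear feedback with gain of order $1/(T-t)$ can steer any controllable linear system to the origin at time $T$. The same holds locally for \eqref{sys} under the assumptions of Theorem~\ref{general}(ii). When $\rank B<n$ this order cannot be lowered, and $K(t)$ cannot have a limit at $T$. For one normalized input and $n\geq2$ the threshold $C_0$ is of order $n^2$. In the plane it equals $3+2\sqrt2$, and rises to $9$ if the control must be bounded.

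We have not determined the exact threshold for $n\geq3$, nor whether the infimum is attained. The construction uses exact knowledge of $(A,B)$, and we make no claim about the size of the transients or about measurement noise.

\end{document}
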